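\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wh}{\widehat}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of the sharp oracle inequality\\
in a semimartingale regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Konev and Pergamenshchikov proved a sharp oracle inequality for the selection
of a weighted least squares estimate of a periodic signal in semimartingale
noise. We derive it, under the same conditions and with smaller constants,
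from one algebraic identity and one completion of a square. The argument
allows any non-negative penalty coefficient, zero included. For Brownian
noise with compound Poisson jumps, the conditions are checked by computing
a fourth cumulant.
\end{abstract}

\noindent{\sl Keywords}: Sharp oracle inequality; Model selection;
Weighted least squares; Dependent noise; Cumulants.

\medskip
\noindent{\sl AMS Subject Classifications}: Primary 62G08; Secondary 62G05.

\section{Introduction}\label{sec:In}

Let $n\ge1$ be an integer, and suppose that one observes the process
\begin{equation}\label{In.1}
\dd y_t=S(t)\,\dd t+\dd\xi_t\,,\qquad 0\le t\le n\,.
\end{equation}
The unknown signal $S$ has period $1$ and belongs to $\cL_2[0,1]$. The noise
$(\xi_t)$ is a square integrable semimartingale whose integrals
$I_n(f)=\int_0^nf(t)\,\dd\xi_t$ exist for all non-random $f\in\cL_2[0,n]$
and satisfy, with a constant $\sigma^*>0$,
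\begin{equation}\label{In.2}
\E I_n(f)=0\,,\qquad \E I_n^2(f)\le\sigma^*\int_0^nf^2(t)\,\dd t\,.
\end{equation}
The basic example is
\begin{equation}\label{In.3}
\xi_t=\varrho_1w_t+\varrho_2\sum_{k=1}^{N_t}Y_k\,,\qquad
\varrho_1^2+\varrho_2^2>0\,.
\end{equation}
Here the standard Brownian motion $w$, the Poisson process $N$ of intensity
$\lambda>0$ and the i.i.d.\ sequence $(Y_k)$ are independent, with
$\E Y_1=0$ and $\E Y_1^2=1$. An estimate $\wh S$ is judged by its risk
$$
\cR(\wh S,S)=\E\|\wh S-S\|^2\,,\qquad \|f\|^2=\int_0^1f^2(t)\,\dd t\,.
$$

Selection by a penalized criterion was introduced by Akaike \cite{Ak} and
Mallows \cite{Ma}. Li \cite{Li} proved the asymptotic optimality of Mallows'
rule for linear estimates with independent errors. Sharp non-asymptotic
inequalities, in which the best risk in the family has a factor close to one,
were obtained for Gaussian noise by Kneip \cite{Kn} and by Cavalier, Golubev,
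Picard and Tsybakov \cite{CGPT}. Galtchouk and Pergamenshchikov \cite{GaPe}
treated heteroscedastic regression. Konev and Pergamenshchikov
\cite[Theorem~2.1]{KoPe} carried that method over to the model \eqref{In.1},
where the Fourier coefficients of the noise may be dependent and only moments
up to order four are controlled. Their inequality, \eqref{Mo.5} below,
underlies the later work on robust efficiency; see \cite{KoPe2} and the
survey \cite{PcPe}.

The proof in \cite{KoPe} works with the difference between the selected
weights and fixed reference weights. A linear form in the noise is bounded
through the norm of the signal filtered by this difference. A second linear
form is needed to replace that norm by its empirical version, which is in turn
bounded by the two losses. Altogether, three random maxima over the family
have to be controlled, and a separate lemma compares the penalty with the risk.

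We replace these steps by a single identity. It writes the centred criterion
minus $1-a$ times the loss as a non-random term plus one random variable with
mean zero. With $a>0$, completing a square bounds the loss of the selected
estimate by the criterion. With $a=-\rho$, where $\rho$ is the penalty
coefficient, taking expectations bounds the criterion by the risk of the
reference estimate. No difference of two estimates has to be studied.

The ingredients have precedents. Centring the criterion by a term that does
not depend on the weights is classical; see \cite{Li,CGPT} and
\cite[Section~3.1]{ArBa}. The closest argument we know is that of Peng
\cite[Appendix~A.2.1]{Pe} for Mallows model averaging, which also sets aside a
fraction of the loss to absorb the fluctuations and then bounds several
remainders one at a time. Bounding a maximum by a sum of normalized squares
is taken from \cite{GaPe,KoPe}. Our contribution is to collect all the
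fluctuations in one variable and to obtain both halves of the proof from the
same identity.

Section~\ref{sec:Mo} recalls the procedure and states the results, and
Section~\ref{sec:Pr} proves them. The Appendix contains a moment formula that
is needed only for the example \eqref{In.3}. No result of the papers cited
above is used in the proofs.

\section{Model selection}\label{sec:Mo}

The procedure and the conditions are those of \cite{KoPe}. Let $\phi_1=1$,
$\phi_{2p}(t)=\sqrt2\cos(2\pi pt)$ and $\phi_{2p+1}(t)=\sqrt2\sin(2\pi pt)$
for $p\ge1$. The coefficients $\theta_j=\int_0^1S(t)\phi_j(t)\,\dd t$ have
the estimates
\begin{equation}\label{Mo.1}
\wh\theta_{j,n}=\frac1n\int_0^n\phi_j(t)\,\dd y_t
=\theta_j+\frac{\xi_{j,n}}{\sqrt n}\,,\qquad
\xi_{j,n}=\frac{I_n(\phi_j)}{\sqrt n}\,.
\end{equation}
For a sequence $x=(x_j)_{j\ge1}$, write $|x|^2=\sum_jx_j^2$ and let $\#(x)$
be the number of its non-zero terms. Given a constant $\sigma>0$, put
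$$
B_{1,n}(x)=\sum_jx_j(\E\xi_{j,n}^2-\sigma)\,,\qquad
B_{2,n}(x)=\sum_jx_j(\xi_{j,n}^2-\E\xi_{j,n}^2)\,.
$$
The noise is subject to two conditions:
\begin{align*}
\C_1)\qquad &c_1^*(n)=\sup\bigl\{|B_{1,n}(x)|:\
\max\nolimits_j|x_j|\le1,\ \#(x)\le n\bigr\}<\infty\,;\\[1mm]
\C_2)\qquad &c_2^*(n)=\sup\bigl\{\E B_{2,n}^2(x):\
|x|\le1,\ \#(x)\le n\bigr\}<\infty\,.
\end{align*}

Let $\Gamma$ be a finite set of non-random weight sequences
$\gamma=(\gamma_j)_{j\ge1}$ with $0\le\gamma_j\le1$ and $0<\#(\gamma)\le n$.
Put $\nu=\mathrm{card}(\Gamma)$ and $\mu=\max_{\gamma\in\Gamma}\#(\gamma)$.
Each $\gamma$ defines the weighted least squares estimate
$$
\wh S_\gamma=\sum_j\gamma_j\wh\theta_{j,n}\phi_j\,.
$$
Take any estimator $\wh\sigma_n$ of $\sigma$ and any $\rho\ge0$. The cost
function is
\begin{equation}\label{Mo.2}
J_n(\gamma)=\sum_j\gamma_j^2\wh\theta_{j,n}^2
-2\sum_j\gamma_j\Bigl(\wh\theta_{j,n}^2-\frac{\wh\sigma_n}{n}\Bigr)
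+\rho\,\frac{\wh\sigma_n|\gamma|^2}{n}\,,
\end{equation}
and the selected estimate is
\begin{equation}\label{Mo.3}
\wh S_*=\wh S_{\wh\gamma}\,,\qquad
\wh\gamma\in\operatorname*{argmin}_{\gamma\in\Gamma}J_n(\gamma)\,,
\end{equation}
with ties broken in any measurable way.

\begin{theorem}\label{Th.1}
Let \eqref{In.2}, $\C_1)$ and $\C_2)$ hold. For all $n\ge1$, $\rho\ge0$ and
$0<a<1$,
\begin{align}\nonumber
(1-a)\,\cR(\wh S_*,S)\le{}&(1+\rho)\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S)
+\frac\nu n\left(\frac{\sigma^*}{a}+\frac{c_2^*(n)}{(a+\rho)\sigma}\right)\\
\label{Mo.4}
&+\frac{(4+\rho)\,c_1^*(n)+(2+\rho)\,\mu\,\E|\wh\sigma_n-\sigma|}{n}\,.
\end{align}
In particular, for $0<\rho<1/3$,
\begin{align}\nonumber
\cR(\wh S_*,S)\le{}&\frac{1+3\rho-2\rho^2}{1-3\rho}
\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S)\\
\label{Mo.5}
&+\frac1n\left(
\frac{2\sigma\sigma^*\nu+4\sigma c_1^*(n)+2\nu c_2^*(n)}{\sigma\rho(1-3\rho)}
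+\frac{6\mu\,\E|\wh\sigma_n-\sigma|}{1-3\rho}\right).
\end{align}
\end{theorem}

Inequality \eqref{Mo.5} is exactly Theorem~2.1 of \cite{KoPe}. The next
result contains Theorem~2.2 of that paper, whose bound for $c_2^*(n)$ is the
last expression in \eqref{Mo.6}.

\begin{theorem}\label{Th.2}
For the noise \eqref{In.3} with $\E Y_1^4<\infty$, the assumptions of
Theorem~\ref{Th.1} hold with
$\sigma=\sigma^*=\varrho_1^2+\lambda\varrho_2^2$, $c_1^*(n)=0$ and
\begin{equation}\label{Mo.6}
c_2^*(n)\le2\sigma^2+4\lambda\varrho_2^4\,\E Y_1^4
\le4\sigma\bigl(\sigma+\varrho_2^2\,\E Y_1^4\bigr)\,.
\end{equation}
\end{theorem}

The number $a$ does not enter the procedure, so it can be chosen afterwards.

\begin{corollary}\label{Co.1}
In the setting of Theorem~\ref{Th.1}, let $\sigma$ be known and
$\wh\sigma_n=\sigma$. Then, for every $\rho\ge0$,
$$
\sqrt{\cR(\wh S_*,S)}\le\sqrt{A_n}+2\sqrt{U_n}\,,
$$
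where
$$
A_n=(1+\rho)\min_{\gamma\in\Gamma}\cR(\wh S_\gamma,S)
+\frac{(4+\rho)c_1^*(n)}{n}\,,\qquad
U_n=\frac\nu n\Bigl(\sigma^*+\frac{c_2^*(n)}{\sigma}\Bigr)\,.
$$
\end{corollary}

\begin{remark}
For $\rho=0$ the rule \eqref{Mo.3} is Mallows' rule, and the leading constant
in Corollary~\ref{Co.1} is one. The last term of \eqref{Mo.2} is therefore
not needed for a sharp inequality. For Gaussian noise, oracle inequalities
based on variance bounds are also available for non-linear estimates; see
Bellec and Zhang \cite[Section~3.3]{BeZh}.
\end{remark}

\begin{remark}
Since $\wh\sigma_n$ and $\Gamma$ are arbitrary, Theorem~\ref{Th.1} covers the
variance estimator and the Pinsker weights specified in
\cite[Sections~2.1 and~2.2]{KoPe}. We do not revisit these choices.
\end{remark}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th.1}}

We may assume that $\E|\wh\sigma_n-\sigma|<\infty$. Write $c_i=c_i^*(n)$,
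$u_j=\sqrt n\,\theta_j$ and $\eta_j=\xi_{j,n}$, so that
$\sqrt n\,\wh\theta_{j,n}=u_j+\eta_j$. The functions $\phi_j/\sqrt n$ are
orthonormal in $\cL_2[0,n]$. Hence, by \eqref{In.2}, for every non-random $x$
with $|x|<\infty$ the series $\sum_jx_j\eta_j$ converges in mean square, has
mean zero, and has second moment at most $\sigma^*|x|^2$.

For $\gamma\in\Gamma$ put $b_j=(1-\gamma_j)u_j$ and
$D(\gamma)=\sum_j(2\gamma_j+\rho\gamma_j^2)$. Define the scaled loss and the
centred criterion by
\begin{align*}
L(\gamma)&=n\|\wh S_\gamma-S\|^2=\sum_j(b_j-\gamma_j\eta_j)^2\,,\\
K(\gamma)&=nJ_n(\gamma)-(\wh\sigma_n-\sigma)D(\gamma)
+\sum_j(u_j^2+2u_j\eta_j)\\
&=\sum_j\Bigl[\bigl(b_j+(1-\gamma_j)\eta_j\bigr)^2-\eta_j^2
+\sigma(2\gamma_j+\rho\gamma_j^2)\Bigr]\,.
\end{align*}
The last equality follows from \eqref{Mo.2} and
$u_j^2+2u_j\eta_j=(u_j+\eta_j)^2-\eta_j^2$. Let $\gamma^0$ minimize
$\cR(\wh S_\gamma,S)$ over $\Gamma$. Since $J_n(\wh\gamma)\le J_n(\gamma^0)$
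and $0\le D\le(2+\rho)\mu$,
\begin{equation}\label{Pr.1}
K(\wh\gamma)\le K(\gamma^0)+(2+\rho)\mu\,|\wh\sigma_n-\sigma|\,.
\end{equation}

For any real $s$, put $h_j=2\gamma_j-s\gamma_j^2$. Comparing the coefficients
of $b_j^2$, $b_j\eta_j$, $\eta_j^2$ and $\sigma$ shows that the $j$th term of
$K(\gamma)-(1-s)L(\gamma)$ is
$$
s\,b_j^2+(s+\rho)\sigma\gamma_j^2+2(1-s\gamma_j)b_j\eta_j
-h_j(\eta_j^2-\sigma)\,.
$$
Summing over $j$ gives the identity
\begin{equation}\label{Pr.2}
K(\gamma)-(1-s)L(\gamma)=m(\gamma)+Z(\gamma)-B_{1,n}(h)\,,
\end{equation}
where
$$
m(\gamma)=s|b|^2+(s+\rho)\sigma|\gamma|^2\,,\qquad
Z(\gamma)=2\sum_j(1-s\gamma_j)b_j\eta_j-B_{2,n}(h)\,.
$$
Here $m(\gamma)$ is non-random and $\E Z(\gamma)=0$. We use \eqref{Pr.2}
twice.

\smallskip
\emph{First take $s=-\rho$.} Then $m(\gamma)\le0$ and $0\le h_j\le2+\rho$.
Taking expectations at $\gamma=\gamma^0$ and using $\C_1)$, we get
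\begin{equation}\label{Pr.3}
\E K(\gamma^0)\le(1+\rho)\,\E L(\gamma^0)+(2+\rho)c_1\,.
\end{equation}

\emph{Now take $s=a$.} Then $m(\gamma)>0$, $0\le1-a\gamma_j\le1$ and
$0\le h_j\le2\gamma_j\le2$. Completing the square gives
$m+Z\ge-Z^2/(4m)$. Thus \eqref{Pr.2} at $\gamma=\wh\gamma$ and $\C_1)$ imply
\begin{equation}\label{Pr.4}
(1-a)L(\wh\gamma)\le K(\wh\gamma)+2c_1
+\sum_{\gamma\in\Gamma}\frac{Z^2(\gamma)}{4m(\gamma)}\,.
\end{equation}
For each fixed $\gamma$, Minkowski's inequality with \eqref{In.2} and
$\C_2)$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{Pr.5}
\E\,\frac{Z^2(\gamma)}{4m(\gamma)}
\le\frac{\bigl(\sqrt{\sigma^*}\,|b|+\sqrt{c_2}\,|\gamma|\bigr)^2}
{a|b|^2+(a+\rho)\sigma|\gamma|^2}
\le\frac{\sigma^*}{a}+\frac{c_2}{(a+\rho)\sigma}\,.
\end{equation}
Insert \eqref{Pr.1} in \eqref{Pr.4}, take expectations, and apply
\eqref{Pr.3} and \eqref{Pr.5}. After division by $n$, this is \eqref{Mo.4}.

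For $0<\rho<1/3$, take $a=\rho$ in \eqref{Mo.4}. Then \eqref{Mo.5} follows
term by term, because $1-\rho\ge1-3\rho$, $1+\rho\le1+3\rho-2\rho^2$,
$4+\rho\le4/\rho$ and $2+\rho\le6$. \qed

\subsection{Proof of Theorem~\ref{Th.2}}

Put $q=\lambda\varrho_2^4\,\E Y_1^4$. By Lemma~\ref{Le.A}, condition
\eqref{In.2} holds with $\sigma^*=\sigma$, and $\E\xi_{j,n}^2=\sigma$ for all
$j$. Hence $c_1^*(n)=0$. Apply \eqref{A.1} to $f=\phi_i/\sqrt n$ and
$g=\phi_j/\sqrt n$, multiply by $x_ix_j$ and sum. This gives
$$
\E B_{2,n}^2(x)=2\sigma^2|x|^2
+\frac qn\int_0^1\Bigl(\sum_jx_j\phi_j^2(t)\Bigr)^2\dd t\,.
$$
If $|x|\le1$ and $\#(x)\le n$, then
$|\sum_jx_j\phi_j^2|\le2\sum_j|x_j|\le2\sqrt n$. Therefore
$c_2^*(n)\le2\sigma^2+4q$. The second inequality in \eqref{Mo.6} follows from
$\lambda\varrho_2^2\le\sigma$. \qed

\subsection{Proof of Corollary~\ref{Co.1}}

Put $R=\cR(\wh S_*,S)$. By \eqref{Mo.4}, $(1-a)R\le A_n+U_n/a$ for all
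$0<a<1$; in particular, $R$ is finite. If $R\le4U_n$, there is nothing to
prove. Otherwise the choice $a=\sqrt{U_n/R}$ gives
$$
\bigl(\sqrt R-2\sqrt{U_n}\bigr)^2\le R-2\sqrt{RU_n}\le A_n\,,
$$
as required. \qed

\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Moments of the process \eqref{In.3}}

The following is a standard consequence of Campbell's formula
\cite[Chapter~3]{Ki}, and we include its proof. It replaces the It\^o calculus
in \cite[Section~3.2 and Lemmas~A.2--A.5]{KoPe}. All integrals below are over
$[0,n]$.

\begin{lemma}\label{Le.A}
Let $\xi$ be the process \eqref{In.3} with $\E Y_1^4<\infty$, and put
$\sigma=\varrho_1^2+\lambda\varrho_2^2$ and
$q=\lambda\varrho_2^4\,\E Y_1^4$. Then $\E I_n(f)=0$ and
$\E I_n^2(f)=\sigma\int f^2$ for all $f\in\cL_2[0,n]$. For bounded measurable
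$f$ and $g$,
\begin{equation}\label{A.1}
\Cov\bigl(I_n^2(f),I_n^2(g)\bigr)
=2\sigma^2\Bigl(\int fg\Bigr)^2+q\int f^2g^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Given $N_n=k$, the jump times are distributed as an ordered sample of $k$
independent uniform points of $[0,n]$. Averaging over $k$ and using the
independence of $w$, $N$ and $(Y_k)$, we obtain
$$
\E e^{\mathrm{i}vI_n(f)}=\exp\left\{-\frac{v^2\varrho_1^2}{2}\int f^2
+\lambda\int\bigl(\E e^{\mathrm{i}v\varrho_2f(t)Y_1}-1\bigr)\,\dd t\right\}.
$$
By dominated convergence, the exponent is twice differentiable in $v$ for
$f\in\cL_2[0,n]$, and four times for bounded $f$. The corresponding moments of
$I_n(f)$ are therefore finite. Differentiating at $v=0$ shows that the first
two cumulants are $0$ and $\sigma\int f^2$ and, for bounded $f$, that the
fourth is $q\int f^4$. Consequently
$$
\E I_n^4(f)=3\sigma^2\Bigl(\int f^2\Bigr)^2+q\int f^4\,.
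$$
Replace $f$ by $f+zg$, compare the coefficients of $z^2$ and divide by $6$:
$$
\E I_n^2(f)I_n^2(g)=\sigma^2\int f^2\int g^2
+2\sigma^2\Bigl(\int fg\Bigr)^2+q\int f^2g^2\,.
$$
This is \eqref{A.1}.
\end{proof}

\end{document}
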